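# Sparse and Fused Huber Regression on Hierarchically Clustered Features without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genes have no natural order, so they are often ordered by hierarchical clustering before a fused lasso is fitted. Clustering is useful when features are strongly correlated, which is when restricted eigenvalue conditions break down. We show that the resulting procedure can fail for all tuning parameters, even when the sample size is proportional to the dimension. We then give a polynomial-time Huber estimator for every hierarchical correlation matrix. If the coefficient vector is built from $k$ modules with a fixed relative gap, and the sample size and signal-to-noise ratio are polynomial in $p/k$, its squared prediction error has the minimax order $k\log(ep/k)/n$. No eigenvalue condition, minimum module size or noise moment is required, and the rest of the hierarchy need not be recoverable. The key inequality says that some pair of features always carries a fair share of the explainable variance. It also gives minimax sparse regression in polynomial time for all latent tree and all totally positive Gaussian designs, with unknown covariance and arbitrary condition number.

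## 1 Introduction

The fused lasso of Tibshirani et al. [1] estimates coefficients that are sparse and locally constant along an order. For unordered features, they suggested taking the order from hierarchical clustering. Xin, Xie and Xiao [2] combined this penalty with the adaptive Huber loss of Sun et al. [3] and applied it to three clustered gene expression data sets. Their error bound assumes a restricted eigenvalue condition and counts every nonzero coefficient. It therefore says little about tightly correlated genes that act in a few large modules, which is the situation that motivates clustering.

Several works address parts of this situation. Wang et al. [4] and Genzel et al. [5] obtained bounds in terms of the number of jumps, for a given order and a nearly isometric design. Hastie et al. [6] proposed forward selection among the cluster averages of a dendrogram, and Park et al. [7] applied the lasso to such averages. Bühlmann et al. [8] analyzed clustering followed by the lasso or group lasso, under compatibility conditions on the clusters. Yan and Bien [9] proved a slow rate for fusion along a given tree.

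Eigenvalue conditions are hard to remove even for sparse vectors. Zhang et al. [10] gave complexity-theoretic evidence that they are unavoidable for worst-case designs. Kelner et al. removed them for Gaussian designs that are Markov on a known graph of small treewidth [11], or that have few outlying eigenvalues or latent factors [12, 13]. A hierarchical design, however, can have order $p$ latent factors, a complete dependency graph, and a tree that cannot be recovered from the sample. Attractive and walk-summable models were treated in [14], but there the response is itself a node of the model.

This paper asks whether robust sparse and fused regression is possible in polynomial time for *every* hierarchically correlated design. We prove three results.

1. It is possible at the minimax rate. Only the modules that carry the signal have to be separated (Theorem 1).
2. For sparse vectors, the same holds far beyond hierarchies, for instance whenever the precision matrix has nonpositive off-diagonal entries (Theorem 2).
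3. The fused lasso along the dendrogram order does not achieve this, whatever its tuning (Theorem 3).

To our knowledge, Theorems 1 and 2 are the first polynomial-time guarantees for these classes whose sample size and error are free of the condition number.

Our methods build on known ideas. Stepwise selection was analyzed under sparse eigenvalue conditions in [15–17], and enlarging the set of features by sparse combinations was proposed in [12]. The trace identity behind Lemma 3.2 is a form of Foster's theorem on electrical networks [18]. The outer iteration is Huber's method of modified residuals [20]. That independent noise needs no moments under a centered design is known for well-conditioned problems [21].

Section 2 defines the estimators and Section 3 gives their theory. Section 4 bounds their cost and Section 5 concludes. All proofs are in the Appendix.

**Notation.** Let $[p]=\{1,\dots,p\}$, let $1_A$ be the indicator vector of $A\subseteq[p]$, and put $\|v\|_\Sigma^2=v^\top\Sigma v$ and $x_+=\max(x,0)$. Vectors indexed by $N$ observations carry the averaged inner product $\langle a,b\rangle=a^\top b/N$, with norm $\|\cdot\|$. The Euclidean norm is $\|\cdot\|_2$. Positive constants $c,C,C_0,\dots$ depend only on $K$ in Condition 3.1. Throughout, $1\le k\le p$ and $t\ge1$.

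## 2 Estimation Method

We observe
$$y_i=x_i^\top\beta^*+\varepsilon_i,\qquad i=1,\dots,n,$$
where $x_i\in\mathbb R^p$ has covariance $\Sigma$. Let $h_\tau$ be the Huber function, with derivative $\psi_\tau(x)=\max\{-\tau,\min(x,\tau)\}$. For a dendrogram order $\pi$, the estimator of [2] minimizes
$$\frac1n\sum_{i=1}^nh_\tau(y_i-x_i^\top\beta)+\lambda_1\|\beta\|_1+\lambda_2\sum_{j=2}^p|\beta_{\pi(j)}-\beta_{\pi(j-1)}|.\tag{1}$$
We keep the Huber score and the dendrogram, and replace the penalty by stepwise selection.

### 2.1 Huber stages

The inputs are $k$, a robustification parameter $\tau$, a bound $R\ge\|\beta^*\|_\Sigma$ and a number of stages $J\ge1$. A selected set $S$ determines a subspace $V(S)\subseteq\mathbb R^p$. Start from $\beta_0=0$ and $S_0=\emptyset$. Stage $j=0,\dots,J-1$ uses a sample $(X,y)$ and forms
$$z=X\beta_j+\psi_{\tau_j}(y-X\beta_j),\qquad \tau_j=\max\{\tau,\,M2^{-j}R\},\tag{2}$$
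where $M$ is the constant of Lemma 3.6. A selection routine with response $z$ turns $S_j$ into $S_{j+1}$. Then $\beta_{j+1}$ minimizes $\|z-X\beta\|$ over $V(S_{j+1})$. The output is $\hat\beta=\beta_J$.

### 2.2 Exchange steps and the sparse estimator

Given columns $(a_i)$ and a response $z$, let $P_S$ be the projection onto the span of the columns in $S$, and put $\mathrm{RSS}(S)=\|z-P_Sz\|^2$. An **exchange step** with parameters $(s,\kappa)$ has two parts.

1. Add the set of at most two columns that lowers the RSS most.
2. While more than $m=\lceil400\kappa^2s\rceil$ columns are selected, delete the one that raises the RSS least.

A **complete exchange** starts from $\emptyset$. It accepts exchange steps as long as they multiply a positive RSS by at most $1-1/(8\kappa s)$, and then returns the current set.

The **sparse estimator** uses the whole sample at every stage, and $V(S)$ consists of the vectors supported on $S$. Its selection routine performs $\lceil12\kappa k\rceil$ exchange steps on the columns of $X$, with parameters $(k,\kappa)$.

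### 2.3 Modules and the fused estimator

For a dissimilarity $d$ on $[p]$ and a nonempty set $A$, put
$$\operatorname{diam}A=\max_{i,j\in A}d_{ij},\qquad \operatorname{sep}A=\min_{i\in A,\,j\notin A}d_{ij},$$
with $\operatorname{sep}[p]=1$.

**Definition 1 (Module).** Let $0<\gamma\le1$. A set $A$ is a *$\gamma$-module* of $d$ if $A=[p]$ or $\operatorname{diam}A\le(1-\gamma)\operatorname{sep}A$. In particular, every singleton is a module.

Use the first $\lfloor n/2\rfloor$ observations to compute the uncentered sample correlations $\hat\rho_{ij}$. Let $\mathcal F$ be the family of $\gamma/2$-modules of $\hat d_{ij}=1-\hat\rho_{ij}$. These sets are clusters of the single, average and complete linkage dendrograms, so $\mathcal F$ can be read off from any of them. It forms a tree under inclusion.

For $S\subseteq\mathcal F$, the *nodes* of $S$ are $[p]$, the members of $S$, and their pairwise lowest common ancestors. The *closure* $\bar S$ consists of the nodes, together with those of their children that contain a member of $S$. Put
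$$V(S)=\operatorname{span}\{1_A:A\in\bar S\},\qquad \mathrm{RSS}(S)=\min_{\beta\in V(S)}\|z-X\beta\|^2 .$$

Given $S$, there are two kinds of candidate blocks $T$.

- **Pairs.** These are all $T\subseteq\mathcal F$ with $|T|\in\{1,2\}$.
- **Families.** Take a nonsingleton $A\in\mathcal F$ and $1\le s\le4k$. Project out the columns $X1_B$ of the children $B$ of $A$ that lie in $\bar S$. Run a complete exchange with parameters $(s,4)$ and response $X1_A$ over the remaining children. The block consists of $A$ and the returned children.

Family blocks handle the case in which a module is nearly a combination of a few of its children.

The selection routine repeatedly adds the block that maximizes $\{\mathrm{RSS}(S)-\mathrm{RSS}(S\cup T)\}/|T|$. It stops once the sizes of the added blocks sum to at least $C_0k/\gamma$. The **fused estimator** uses this routine, with
$$n_j=\big\lceil\tfrac n8\,(J^{-1}+2^{j-J})\big\rceil$$
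fresh observations at stage $j$. These sum to at most $n/2$ when $n\ge4J$.

## 3 Statistical Theory

**Condition 3.1 (Design).** The $x_i$ are i.i.d. with mean zero and covariance $\Sigma\succ0$. For every $v$, the sub-Gaussian norm of $x_i^\top v$ is at most $K\|v\|_\Sigma$.

**Condition 3.2 (Noise).** The $\varepsilon_i$ are independent of each other and of the design, and $\mathbb P(|\varepsilon_i|>\tau/2)\le\eta$. Here $\eta>0$ is a small constant depending only on $K$.

No moment or symmetry is assumed. Under the condition $\mathbb E|\varepsilon_i|^{1+\delta}\le v_\delta$ of [2], one may take $\tau=2(v_\delta/\eta)^{1/(1+\delta)}$.

**Condition 3.3 (Hierarchical correlation).** We have $\Sigma_{ij}=\sigma_i\sigma_j(1-d_{ij})$, where $\sigma_j>0$ and $d$ is an ultrametric with values in $[0,1]$. That is, $d$ is a metric with $d_{ij}\le\max(d_{il},d_{lj})$.

This says that the population correlations are nonnegative and are described by a dendrogram. Its shape, depth and heights are arbitrary and unknown. The following notion replaces restricted eigenvalues.

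**Definition 2 (Pairwise matrices).** A matrix $G_0\succ0$ is *pairwise* if $f^\top G_0^{-1}f$ is a finite sum of squares of linear forms, each involving at most two coordinates of $f$. A matrix $G$ is *$\kappa$-pairwise* if $G_0\preceq G\preceq\kappa G_0$ for some pairwise $G_0$. A family of vectors is $\kappa$-pairwise if its Gram matrix is.

Equivalently, $G_0^{-1}$ is diagonally dominant after a diagonal rescaling [19]. This covers the following covariances:

- those whose precision matrix has nonpositive off-diagonal entries, that is, all totally positive Gaussian laws;
- Gaussian free fields on any graph, and all walk-summable models;
- Gaussian tree models, including AR(1) with any parameter, and by Lemma 3.1 their latent versions.

Every matrix of condition number $\kappa$ is also $\kappa$-pairwise.

**Lemma 3.1.** (a) Principal submatrices, Schur complements and diagonal rescalings of a $\kappa$-pairwise matrix are $\kappa$-pairwise.

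(b) Under Condition 3.3, the matrix $(1_B^\top\Sigma1_{B'})$ indexed by any disjoint modules of $d$ is pairwise.

**Lemma 3.2 (Some pair gains its share).** Let the columns indexed by the disjoint union $O\cup I$ be $\kappa$-pairwise, and let $P_Or=0$. Then
$$\|P_{O\cup I}r\|^2\le\kappa|I|\max_{T\subseteq I,\ |T|\le2}\|P_{O\cup T}r\|^2 .$$

For single columns in place of pairs, this is false already for two nearly identical columns.

**Lemma 3.3 (Exchange).** Suppose that any $m+s+2$ or fewer columns are $\kappa$-pairwise. Write $z=f^*+e$, with $f^*$ in the span of at most $s$ columns. Put
$$\mathcal E(S)=\mathrm{RSS}(S)-\|e\|^2,\qquad \nu=\max_{|U|\le m+s+2}\|P_Ue\|.$$
An exchange step from $S$ to $S'$, where $|S|\le m$, satisfies
$$\mathcal E(S')\le\Big(1-\frac1{2\kappa s}\Big)\mathcal E(S)_++\frac{\nu^2}{4\kappa s}.\tag{3}$$
A complete exchange returns a set with $\mathrm{RSS}\le2\|e\|^2$.

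Nested modules are not pairwise, and their indicators can even be linearly dependent. The next two lemmas reduce them to disjoint ones.

**Lemma 3.4 (Stable splitting).** Assume Condition 3.3. Let $\mathcal U$ be a family of $\gamma'$-modules of $d$ containing $[p]$, and let $v\in\operatorname{span}\{1_A:A\in\mathcal U\}$. Then $v=\sum_{A\in\mathcal U}v_A$ with
$$\sum_{A\in\mathcal U}\|v_A\|_\Sigma^2\le(2+4/\gamma')\,\|v\|_\Sigma^2 .$$
Here $v_A$ is a combination of $1_A$ and the indicators of the children of $A$ in the tree $\mathcal U$.

**Lemma 3.5 (Module selection).** Assume Condition 3.3. Suppose that $\mathcal F$ consists of $\gamma/5$-modules of $d$, and that $\beta^*$ is a combination of the indicators of $k$ members of $\mathcal F$. There are absolute constants $C_0,C_1$ with the following property. Suppose that
$$\tfrac12\|v\|_\Sigma^2\le\|Xv\|^2\le2\|v\|_\Sigma^2\tag{4}$$
on every space spanned by $V(S_j)$ and at most $C_1k/\gamma$ indicators of $\gamma/5$-modules of $d$. Then one of these spaces contains $V(S_{j+1})$ and $\beta^*$. Moreover, for any response $z$, the excess $\mathcal E(S)=\mathrm{RSS}(S)-\|z-X\beta^*\|^2$ satisfies
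$$\mathcal E(S_{j+1})\le\mathcal E(S_j)_+/256 .$$

**Lemma 3.6 (Modified residuals).** Assume Conditions 3.1 and 3.2, and put $M=3/\sqrt\eta$. Let $\mathcal V$ be a fixed family of at most $e^D$ subspaces, each of dimension at most $D$. Write $\nu(e)=\max_{V\in\mathcal V}\|P_{XV}e\|$. For $u\ge1$ and a sample of size $N\ge C(D+u)$, the following hold with probability at least $1-e^{-u}$.

(a) Inequality (4) holds on every $V\in\mathcal V$.

(b) If $\tau'\ge\tau$, $\Delta\in V\in\mathcal V$ and $\|\Delta\|_\Sigma\le\tau'/M$, then
$$\nu\big(X\Delta+\psi_{\tau'}(\varepsilon-X\Delta)\big)\le\|\Delta\|_\Sigma/40+\nu(\psi_{\tau'}(\varepsilon)).$$

(c) We have $\nu(\psi_\tau(\varepsilon))\le C_2\tau\sqrt{(D+u)/N}$, and $\nu(\psi_{\tau'}(\varepsilon))\le\tau'/(20M)$ for all $\tau'>0$.

We can now state the main result.

**Theorem 1.** Assume Conditions 3.1–3.3, and let
$$\beta^*=\sum_{l=1}^kb_l1_{A_l},$$
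where the $b_l$ are real and the $A_l$ are $\gamma$-modules of $d$, possibly nested. Put
$$p_{\rm eff}=\gamma^{-1}k\{\log(ep/k)+J\}.$$
If $n\ge C\{J(p_{\rm eff}+t)+\gamma^{-2}(\log p+t)\}$, then with probability at least $1-e^{-t}$ the fused estimator satisfies
$$\|\hat\beta-\beta^*\|_\Sigma\le2^{-J}R+C\tau\sqrt{\frac{p_{\rm eff}+t}{n}}.\tag{5}$$

Such a $\beta^*$ has at most $2k$ jumps along the population dendrogram, but it may have order $p$ nonzero entries.

The choice $J=\lceil\log_2(2+R\sqrt n/\tau)\rceil$ makes the first term of (5) negligible. If $\gamma$ is fixed and $R\sqrt n/\tau$ is polynomial in $p/k$, then $p_{\rm eff}\asymp k\log(ep/k)$. This order is minimax, since the class contains sparse regression with $\Sigma=I$ and Gaussian noise [22]. The effective sample size is $n$, however heavy the tails of the noise are.

Some gap is necessary. With independent features and $\gamma=0$, all nonempty subsets would be modules. For sparse vectors neither a gap nor a hierarchy is needed, and $J$ drops out of the statistical cost.

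**Theorem 2.** Assume Conditions 3.1 and 3.2. Let $\Sigma$ be $\kappa_0$-pairwise, and let $\beta^*$ have at most $k$ nonzero entries. Put $p_{\rm eff}=\kappa_0^2k\log(ep/k)$. If $n\ge C(p_{\rm eff}+t)$, then with probability at least $1-e^{-t}$ the sparse estimator with $\kappa=4\kappa_0$ satisfies (5) for all $J$.

The last theorem shows that the penalty in (1) does not suffice, even when all effects have the same sign.

**Theorem 3.** Let $p$ be even and $1\le n\le cp$. There are a Gaussian design satisfying Condition 3.3, in which $\{1,2\}$ is the closest pair, and a nonnegative combination $\beta^*$ of two $\frac12$-modules, with the following property. With probability at least $1-Ce^{-cn}$ over the design, every minimizer of (1) satisfies
$$\|\hat\beta-\beta^*\|_\Sigma^2\ge(p-2)/8 .$$
This holds simultaneously for all noise vectors, all $\tau>0$, all $\lambda_1,\lambda_2\ge0$ not both zero, and all orders in which features 1 and 2 are adjacent.

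In this example $\|\beta^*\|_\Sigma\le Cp$. For $\tau\asymp1$ and fixed $t$, Theorem 1 gives squared error $O(\log p/n)$ as soon as $n\ge C\log^2p$.

## 4 Numerical Algorithm

Apart from the clustering, both estimators use only small least squares fits.

**Algorithm (fused estimator).**

1. Cluster the features on half of the data, and keep the $\gamma/2$-modules.
2. For $j=0,\dots,J-1$, take $n_j$ fresh observations and form (2). Add blocks as in Section 2.3 and refit.
3. Return $\beta_J$.

An exchange step needs $O(p^2)$ fits, so the sparse estimator needs $O(J\kappa kp^2)$.

For the fused estimator, let $\chi$ be the condition number of $\Sigma$, and work on the event of Theorem 1. Consider a complete exchange for $A$. By (4), its RSS starts at most at $2p\lambda_{\max}(\Sigma)$. While the RSS is positive, some child of $A$ is unused. The residual coefficient vector then has an entry equal to one, so the RSS is at least $\lambda_{\min}(\Sigma)/2$. Hence there are $O(k\log(2p\chi))$ steps.

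The numbers of children in $\mathcal F$ sum to at most $2p$, and $O(Jk/\gamma)$ blocks are added. The total is therefore $O(\gamma^{-1}Jk^3p^2\log(2p\chi))$ fits. The condition number enters only here, through its logarithm.

## 5 Conclusion

Hierarchical correlation, however strong, does not prevent efficient robust regression at the minimax rate. The fused lasso along a dendrogram can miss this rate by a polynomial factor, whereas selection by pairs attains it.

Some limits remain. The covariates are assumed sub-Gaussian, although the noise may have arbitrary tails. The methods take $k$, $\tau$, $R$ and $\gamma$ (or $\kappa$) as inputs. We do not know whether the factors $J$ and $1/\gamma$ in Theorem 1 are needed. Finally, the constants are not optimized and we report no numerical experiments.

## Appendix

Under Condition 3.3, call $Q$ a *cluster* if $Q=[p]$ or $\operatorname{diam}Q<\operatorname{sep}Q$. The clusters are the balls of $d$. They form a tree with fewer than $2p$ vertices, and every module is a cluster. The parent $Q^+$ of $Q$ has diameter $\operatorname{sep}Q$. Put
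$$w_Q=\operatorname{sep}Q-\operatorname{diam}Q,\qquad \sigma(Q)=\sum_{j\in Q}\sigma_j,\qquad v(Q)=\sum_{j\in Q}\sigma_jv_j .$$
Telescoping gives $\sum_{Q\ni i,j}w_Q=1-d_{ij}$. Consequently, for every $v$ and every cluster $A$,
$$\|v\|_\Sigma^2=\sum_Qw_Q\,v(Q)^2,\qquad \sum_{Q\subsetneq A}w_Q\,\sigma(Q)^2\le\sigma(A)^2\operatorname{diam}A.\tag{6}$$

### A.1 Proof of Lemma 3.1

(a) All three operations preserve the semidefinite order, so it suffices to treat a pairwise $G_0$. Rescaling is immediate. The inverse of a Schur complement is a principal submatrix of $G_0^{-1}$, whose quadratic form is obtained by setting some coordinates to zero.

For a principal submatrix of $G_0$, the inverse form is obtained by minimizing $f^\top G_0^{-1}f$ over the omitted coordinates. Omit one coordinate $f_0$ at a time. Write the squares that contain it as $(a_lf_0-b_lf_{i_l})^2$, with $a_l\ne0$. Lagrange's identity gives
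$$\min_{f_0}\sum_l(a_lf_0-b_lf_{i_l})^2=\frac{\sum_{l<l'}(a_lb_{l'}f_{i_{l'}}-a_{l'}b_lf_{i_l})^2}{\sum_la_l^2},$$
which again has the required form.

(b) The case of the single module $[p]$ is trivial. Let $\xi_Q$ be independent standard Gaussians, and put $Z_Q=\sum_{Q'\supseteq Q}\sqrt{w_{Q'}}\,\xi_{Q'}$. By (6), the vector $(\sigma_jZ_{\{j\}})_j$ has covariance $\Sigma$. For each given module, put
$$Y_B=\sigma(B)^{-1}\sum_{j\in B}\sigma_jZ_{\{j\}} .$$
The difference $Y_B-Z_{B^+}$ has positive variance and depends only on the $\xi_Q$ with $Q\subseteq B$.

Consider the $Y_B$ together with the $Z_Q$ of their strict ancestors, omitting $Z_{[p]}$ if it is zero. These variables have independent increments along a tree. Their inverse covariance form is a weighted sum of squared increments, so their covariance is pairwise. Now apply (a). ∎

### A.2 Proof of Lemma 3.2

Let $\tilde a_i=a_i-P_Oa_i$ for $i\in I$, let $H$ be the Gram matrix of these vectors, and put $f_i=\langle r,\tilde a_i\rangle$. By Lemma 3.1(a), we have $H_0\preceq H\preceq\kappa H_0$, where $H_0^{-1}=\sum_lb_lb_l^\top$ and each $b_l$ is supported on a set $T_l$ of size at most two. Then
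$$\|P_{O\cup I}r\|^2=f^\top H^{-1}f\le\sum_l\Big\langle r,\sum_ib_{li}\tilde a_i\Big\rangle^2\le\sum_l\|P_{O\cup T_l}r\|^2\,b_l^\top Hb_l .$$
Finally, $\sum_lb_l^\top Hb_l=\operatorname{tr}(H_0^{-1}H)\le\kappa|I|$. ∎

### A.3 Proof of Lemma 3.3

Put $\alpha=1/(\kappa s)$. Let $S^*$ be a set of at most $s$ columns whose span contains $f^*$.

(i) *Addition.* For $r=z-P_Sz$, we have
$$\|P_{S\cup S^*}r\|^2=\mathrm{RSS}(S)-\mathrm{RSS}(S\cup S^*)\ge\mathcal E(S).$$
Apply Lemma 3.2 with $O=S$ and $I=S^*\setminus S$. After the best pair is added, the excess is at most $(1-\alpha)\mathcal E(S)$.

(ii) *Deletion.* Let $m<|W|\le m+2$ and $U=W\cup S^*$. Let $G$ be the Gram matrix of $U$, with $G_0$ as in Definition 2. Applying $(a+b)^2\le2a^2+2b^2$ to each square gives
$$G^{-1}\preceq G_0^{-1}\preceq2\operatorname{diag}(G_0^{-1})\preceq2\kappa\operatorname{diag}(G^{-1}).$$
Let $(\omega_i)_{i\in U}$ be the dual basis of $(a_i)_{i\in U}$ within their span, scaled to unit length. Its Gram matrix is $G^{-1}$ rescaled to have unit diagonal. Hence
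$$\sum_{i\in U}\langle\omega_i,x\rangle^2\le2\kappa\|x\|^2\quad\text{for all }x.\tag{7}$$

The projection $P_U-P_W$ has rank at most $s$, so (7) gives $\sum_i\|(P_U-P_W)\omega_i\|^2\le2\kappa s$. Therefore at least $|W|-s-4\kappa s\ge m/2$ indices $i\in W\setminus S^*$ satisfy $\|P_W\omega_i\|^2\ge\frac12$.

For such an $i$, the vector $P_W\omega_i$ is orthogonal to the columns in $W\setminus\{i\}$, and $\langle\omega_i,f^*\rangle=0$. Deleting $i$ thus raises the RSS by
$$\frac{\langle P_W\omega_i,z\rangle^2}{\|P_W\omega_i\|^2}\le2\langle\omega_i,g\rangle^2,\qquad g=P_Wz-f^*.$$
By (7), the cheapest deletion costs at most $8\kappa\|g\|^2/m$. Moreover,
$$\mathcal E(W)=\|g\|^2-2\langle e,g\rangle\ge\tfrac12\|g\|^2-2\nu^2 .$$
So a deletion multiplies the nonnegative quantity $\mathcal E+2\nu^2$ by at most $1+16\kappa/m\le1+\alpha/25$.

(iii) *Conclusion.* There are at most two deletions, and $(1+\alpha/25)^2\le1+\alpha/12$. Hence
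$$\mathcal E(S')+2\nu^2\le(1+\alpha/12)\{(1-\alpha)\mathcal E(S)+2\nu^2\},$$
which implies (3).

If $\mathrm{RSS}(S)>2\|e\|^2$, then $\mathcal E(S)$ exceeds both $\nu^2$ and $\mathrm{RSS}(S)/2$. By (3), the step lowers the RSS by at least $\alpha\mathcal E(S)/4\ge\alpha\,\mathrm{RSS}(S)/8$, so it is accepted. A complete exchange terminates because no set can recur. It therefore stops with $\mathrm{RSS}\le2\|e\|^2$. ∎

### A.4 Proof of Lemma 3.4

Put $\bar v_A=v(A)/\sigma(A)$, and let $B$ range over the children of $A$ in $\mathcal U$. Let $\tilde v_A$ equal $\bar v_B$ on each $B$, equal $v$ on the rest of $A$, and vanish outside $A$. Define
$$v_{[p]}=\tilde v_{[p]},\qquad v_A=\tilde v_A-\bar v_A1_A\quad(A\ne[p]).$$
These vectors telescope to $v$. They have the stated form because $v$ is constant on $A\setminus\bigcup B$.

Let $A\ne[p]$. Then $v_A(Q)=0$ unless $Q\subsetneq A$. Let $\mathcal Q_A$ consist of the clusters whose smallest strict superset in $\mathcal U$ is $A$. For $Q\in\mathcal Q_A$, we have $\tilde v_A(Q)=v(Q)$. Every other $Q\subsetneq A$ lies strictly inside some $B$, and then $\tilde v_A(Q)=\bar v_B\sigma(Q)$. So (6) gives
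$$\|v_A\|_\Sigma^2\le2\sum_{Q\in\mathcal Q_A}w_Qv(Q)^2+2\sum_Bv(B)^2\operatorname{diam}B+2v(A)^2\operatorname{diam}A .$$
For $A=[p]$, the same bound holds without the last term, once $[p]$ is added to $\mathcal Q_A$. The families $\mathcal Q_A$ are disjoint, so
$$\sum_A\|v_A\|_\Sigma^2\le2\|v\|_\Sigma^2+4\sum_{A\ne[p]}v(A)^2\operatorname{diam}A .$$
A proper $\gamma'$-module satisfies $\operatorname{diam}A\le w_A/\gamma'$. Applying (6) again finishes the proof. ∎

### A.5 Proof of Lemma 3.5

(i) *Two properties of the closure.* The closure is increasing in $S$, and adding one set $A$ enlarges it by at most four sets. Indeed, if $A$ contains an old member, only $A$ and one of its children can be new. Otherwise, let $A'$ be the smallest ancestor of $A$ that contains an old member, or $[p]$ if $S$ is empty. Then only $A$, $A'$ and two children of $A'$ can be new.

Next, suppose that $A\in\bar S$ has at least two children in the tree $\bar S$. Each of them contains a member of $S$. The lowest common ancestor of two such members belongs to $\bar S$, so it equals $A$. Thus $A$ is a node, and its children in $\bar S$ are children of $A$ in $\mathcal F$.

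Every block has size $O(k)$. So, once $C_0$ is fixed, all spaces used below are among those of the lemma if $C_1$ is large enough. By (4) and Lemma 3.1, the families of sibling columns that occur are 4-pairwise, also after other siblings are projected out.

(ii) *Some block gains its share.* Let $S$ be the current set and $r$ its residual, so that $r\perp XV(S)$. Let $g$ be the largest gain per unit block size. For every candidate $T$,
$$|\langle r,Xv\rangle|\le\sqrt{|T|g}\,\|Xv\|\qquad\text{for }v\in V(S\cup T).\tag{8}$$

Let $U$ be $S$ together with the $k$ modules of $\beta^*$. Call the members of $\bar U\setminus\bar S$ *new*. There are at most $4k$ of them. Split any $v\in V(U)$ by Lemma 3.4, with $\mathcal U=\bar U$. Let $q_A$ count the new sets among $A$ and its children in $\bar U$, so that $\sum_Aq_A\le8k$. We claim that
$$|\langle r,Xv_A\rangle|\le C\sqrt{q_Ag}\,\|Xv_A\|.\tag{9}$$

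If $q_A=0$, then $v_A\in V(S)$ and the left side is zero. If $q_A\ge1$ and at most one child is new, (9) follows from (8) for a pair block.

Otherwise $A$ has $s$ new children, where $2\le s\le4k$. By (i), all its children in $\bar U$ are children in $\mathcal F$. Let $O$ be the set of its $\mathcal F$-children that lie in $\bar S$. Then $v_A$ equals $b1_A$ plus a combination of $O$ and the $s$ new children.

Let $T$ be the family block for $(A,s)$. Let $\rho$ be $1_A$ minus its least squares fit on $O$ and the returned children. If $b\ne0$, Lemma 3.3 applies with $e$ equal to $Xv_A/b$ after projecting out $O$. Hence, in all cases,
$$\|bX\rho\|\le\sqrt2\,\|Xv_A\|.$$
Since $\rho\in V(S\cup T)$ and $|T|\le Cs$, inequality (8) bounds the contribution of $b\rho$ as required in (9).

The remainder $v_A-b\rho$ is a combination of $O$ and a set $I$ of at most $Cs$ further children of $A$. It satisfies $\|X(v_A-b\rho)\|\le3\|Xv_A\|$. Lemma 3.2 and (8) give $\|P_{O\cup I}r\|^2\le8|I|g$. This proves (9).

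Now sum (9) over $A$, and use the Cauchy–Schwarz inequality, (4) and Lemma 3.4. This yields
$$|\langle r,Xv\rangle|\le C\sqrt{kg/\gamma}\,\|Xv\|\qquad\text{for all }v\in V(U).$$
Since $\beta^*\in V(U)$, it follows that
$$\mathcal E(S)\le\mathrm{RSS}(S)-\mathrm{RSS}(U)\le Ckg/\gamma .$$

(iii) *Conclusion.* The chosen block $T$ lowers $\mathcal E$ by $|T|g$. It therefore multiplies $\mathcal E_+$ by at most $\exp(-c\gamma|T|/k)$, where $c$ does not depend on $C_0$. Take $C_0=\max(1,6/c)$. ∎

### A.6 Proof of Lemma 3.6

We use the following form of [23, Theorem 4.6.1]. Let an $N'\times D'$ matrix have independent, centered, isotropic rows of sub-Gaussian norm at most $K$. With probability at least $1-2e^{-u'}$, its singular values lie within
$$\sqrt{N'}\pm C(\sqrt{D'}+\sqrt{u'}).\tag{10}$$
Applied to each $V\in\mathcal V$ in a $\Sigma$-orthonormal basis, this gives (a).

Next apply (10) to every $V\in\mathcal V$ and every set of $\lfloor3\eta N\rfloor$ rows, with $u'=3\eta N\log(e/(3\eta))+D+u+3$. Choose $\eta$ small, and then $N/(D+u)$ large. We obtain
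$$\frac1N\sum_{i\in B}(x_i^\top v)^2\le\frac{\|v\|_\Sigma^2}{40^2}\qquad\text{whenever }|B|\le3\eta N\text{ and }v\in V\in\mathcal V.\tag{11}$$

By Chernoff's inequality, at most $2\eta N$ errors exceed $\tau/2$ in modulus, except with probability $e^{-\eta N/3}$. For $\Delta$ as in (b), part (a) shows that at most $8N/M^2\le\eta N$ rows have $|x_i^\top\Delta|>\tau'/2$. The quantity
$$x_i^\top\Delta+\psi_{\tau'}(\varepsilon_i-x_i^\top\Delta)-\psi_{\tau'}(\varepsilon_i)$$
vanishes on all other rows, and its modulus is always at most $|x_i^\top\Delta|$. So (11) gives (b).

For (c), condition on $\varepsilon$. For fixed $b\in[-1,1]^N$, the variable $\langle b,Xv\rangle$ is centered, with sub-Gaussian norm at most $C\|v\|_\Sigma/\sqrt N$. Taking a $\frac12$-net of the unit sphere of each $V$ and using (a), we get
$$\nu(b)\le C\sqrt{(D+u')/N}$$
outside a further event of probability $e^{-u'}$. The choice $b=\psi_\tau(\varepsilon)/\tau$ gives the first claim.

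For the second claim, write coordinatewise
$$\psi_{\tau'}(\varepsilon)=\int_0^{\tau'}\operatorname{sign}(\varepsilon)\,1\{|\varepsilon|>x\}\,dx .$$
The integrand takes at most $N+1$ values, and $\nu$ is a seminorm. So, simultaneously for all $\tau'$,
$$\nu(\psi_{\tau'}(\varepsilon))\le C\tau'\sqrt{(D+u+\log N)/N}\le\tau'/(20M).$$
Enlarging the constants makes the total failure probability at most $e^{-u}$. ∎

### A.7 Proof of Theorem 1

(i) *Clustering.* Apply (10) to all pairs of coordinates. With probability at least $1-e^{-t}/2$, every $2\times2$ sample covariance lies between $1-c\gamma$ and $1+c\gamma$ times its population version.

Now $1-\hat\rho_{ij}^2$ is a determinant divided by a product of diagonal entries, so it has relative error $O(c\gamma)$. The same is true of $1+\hat\rho_{ij}$, because the population correlation is nonnegative. For small $c$, it follows that $|\hat d_{ij}/d_{ij}-1|\le\gamma/8$ for all $i\ne j$.

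Ratios of distances therefore change by a factor of at most $1+2\gamma/7$. So $\mathcal F$ contains every $\gamma$-module of $d$, and it consists of $\gamma/5$-modules of $d$.

(ii) *One stage.* Condition on the clustering and on the earlier stages. Let $\mathcal V$ be the family of spaces in Lemma 3.5. Their dimensions are at most $CJk/\gamma$. Since there are fewer than $2p$ clusters, $\log|\mathcal V|\le C\gamma^{-1}k\log(ep/k)$. As $n_j\ge n/(8J)$, Lemma 3.6 applies with $D=Cp_{\rm eff}$ and $u=t+J$. The total failure probability over all stages is at most $Je^{-t-J}\le e^{-t}/2$.

Write $\Delta_j=\beta_j-\beta^*$ and
$$e=z-X\beta^*=X\Delta_j+\psi_{\tau_j}(\varepsilon-X\Delta_j),\qquad\nu=\nu(e).$$
Lemma 3.5 implies
$$\mathcal E(S_{j+1})\le\mathcal E(S_j)_+/256+\nu^2/2.\tag{12}$$
Since $\beta_j\in V(S_j)$, we have $\mathcal E(S_j)\le(\|X\Delta_j\|+\nu)^2$. We also have $\mathcal E(S_{j+1})\ge(\|X\Delta_{j+1}\|-\nu)^2-\nu^2$. Therefore
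$$\|X\Delta_{j+1}\|\le\|X\Delta_j\|/16+3\nu .$$
By (4), this gives $\|\Delta_{j+1}\|_\Sigma\le\|\Delta_j\|_\Sigma/8+5\nu$. If $\|\Delta_j\|_\Sigma\le\tau_j/M$, Lemma 3.6(b) then yields
$$\|\Delta_{j+1}\|_\Sigma\le\tfrac14\|\Delta_j\|_\Sigma+5\nu(\psi_{\tau_j}(\varepsilon)).\tag{13}$$

(iii) *Induction.* Put
$$\delta_j=20C_2\tau\sqrt{(D+u)/n_j},\qquad r_j=\max(2^{-j}R,\delta_j).$$
The sample size condition gives $\delta_j\le\tau/M$, and hence $r_j\le\tau_j/M$. Lemma 3.6(c) gives $5\nu(\psi_{\tau_j}(\varepsilon))\le r_j/4$, whichever term attains the maximum defining $\tau_j$.

By (13), the bound $\|\Delta_j\|_\Sigma\le r_j$ therefore implies $\|\Delta_{j+1}\|_\Sigma\le r_j/2$. We have $\|\Delta_0\|_\Sigma\le r_0$, and $r_j/2\le r_{j+1}$ because $n_{j+1}\le2n_j$. So $\|\Delta_J\|_\Sigma\le r_{J-1}/2$. Since $n_{J-1}\ge n/16$, this proves (5). ∎

### A.8 Proof of Theorem 2

Let $\mathcal V$ consist of the coordinate subspaces of dimension at most $m+k+2$, where $m=\lceil400\kappa^2k\rceil$. Apply Lemma 3.6 once, to the whole sample, with $D=Cp_{\rm eff}$ and $u=t$.

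By (4) and Lemma 3.1(a), any $m+k+2$ or fewer columns of $X$ are $4\kappa_0$-pairwise. Iterating (3) for $\lceil12\kappa k\rceil$ steps gives (12), because $e^{-6}<1/256$.

The event of Lemma 3.6 is uniform in $\Delta$ and $\tau'$, so it serves all stages at once. The derivation of (13) and the induction in A.7 now apply with $n_j=n$. ∎

### A.9 Proof of Theorem 3

Put $q=p-2$, $A=\{3,\dots,p\}$ and $\theta=1/(600n)$. Take unit variances and $d_{12}=\theta$. Let all distances within $A$ be $\frac12$, and let the remaining distances be 1. Set
$$\beta^*=L1_{\{1\}}+1_A,\qquad L=\sqrt{q/\theta}.$$

Split $A$ into $q/2$ fixed pairs. The corresponding column differences $g_1,\dots,g_{q/2}$ are independent $N(0,I_n)$ vectors. With probability at least $1-Ce^{-cn}$, both of the following hold:

- $\|X_1-X_2\|_2\le3\sqrt{\theta n}$;
- for every $u\ne0$, fewer than $q/4$ indices $l$ satisfy $|g_l^\top u|\le\|u\|_2/2$.

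The first is a chi-squared tail bound. For the second, each such slab has Gaussian measure below $0.39$, and slabs have VC dimension $O(n)$. The uniform law of large numbers [23, Theorem 8.3.23] bounds the expected largest deviation of their empirical frequencies by $C\sqrt{n/q}$. The bounded differences inequality then gives the claim.

Suppose that a minimizer has error $\Delta=\hat\beta-\beta^*$ with $\|\Delta\|_\Sigma^2\le q/8$. We have
$$\|\Delta\|_\Sigma^2\ge\theta(\Delta_1^2+\Delta_2^2)+\tfrac12\sum_{j\in A}\Delta_j^2 .$$
Hence $|\Delta_1|,|\Delta_2|\le L/\sqrt8$ and $\sum_{j\in A}\Delta_j^2\le q/4$. It follows that $\hat\beta_1$ is positive and strictly larger than every other coordinate. It also follows that at most $q/4$ coordinates in $A$ are nonpositive, so at least $q/4$ pairs have two positive coordinates.

Put $u=\psi_\tau(y-X\hat\beta)/n$. The optimality conditions for (1) read
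$$X_j^\top u=\lambda_1\omega_j+\lambda_2\sum_{l\sim j}\zeta_{jl},$$
where the sum is over the at most two neighbors of $j$ in the order. Here $\omega_j$ and $\zeta_{jl}$ lie in $[-1,1]$. They equal the signs of $\hat\beta_j$ and $\hat\beta_j-\hat\beta_l$, respectively, when these are nonzero.

On a pair with two positive coordinates the $\lambda_1$ terms cancel, so $|g_l^\top u|\le4\lambda_2$. Hence $\|u\|_2\le8\lambda_2$.

Features 1 and 2 are adjacent, so the neighbor sum is at least 1 for feature 1 and at most 0 for feature 2. Since $\omega_1=1\ge\omega_2$,
$$\lambda_2\le(X_1-X_2)^\top u\le24\sqrt{\theta n}\,\lambda_2 .$$
As $24\sqrt{\theta n}<1$, we get $\lambda_2=0$, and thus $u=0$. The condition at $j=1$ then gives $\lambda_1=0$, a contradiction. ∎

## References

[1] R. Tibshirani, M. Saunders, S. Rosset, J. Zhu, K. Knight. Sparsity and smoothness via the fused lasso. *J. R. Stat. Soc. B* 67 (2005).

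[2] X. Xin, B. Xie, Y. Xiao. Robust fused lasso penalized Huber regression with nonasymptotic property and implementation studies. arXiv:2209.13281.

[3] Q. Sun, W.-X. Zhou, J. Fan. Adaptive Huber regression. *J. Amer. Statist. Assoc.* 115 (2020).

[4] F. Wang, O. H. Madrid Padilla, Y. Yu, A. Rinaldo. Denoising and change point localisation in piecewise-constant high-dimensional regression coefficients. arXiv:2110.14298.

[5] M. Genzel, M. März, R. Seidel. Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. arXiv:2001.09952.

[6] T. Hastie, R. Tibshirani, D. Botstein, P. Brown. Supervised harvesting of expression trees. *Genome Biol.* 2 (2001).

[7] M. Y. Park, T. Hastie, R. Tibshirani. Averaged gene expressions for regression. *Biostatistics* 8 (2007).

[8] P. Bühlmann, P. Rütimann, S. van de Geer, C.-H. Zhang. Correlated variables in regression: clustering and sparse estimation. *J. Statist. Plann. Inference* 143 (2013).

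[9] X. Yan, J. Bien. Rare feature selection in high dimensions. *J. Amer. Statist. Assoc.* 116 (2021).

[10] Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT* (2014).

[11] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS* (2021).

[12] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. *NeurIPS* (2023).

[13] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT* (2024).

[14] J. Kelner, F. Koehler, R. Meka, A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS* (2020).

[15] A. Das, D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML* (2011).

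[16] T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* 57 (2011).

[17] S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* 20 (2010).

[18] R. M. Foster. The average impedance of an electrical network. *Reissner Anniversary Volume* (1949).

[19] E. Boman, D. Chen, O. Parekh, S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra Appl.* 405 (2005).

[20] P. J. Huber. *Robust Statistics*. Wiley (1981).

[21] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, S. Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. *NeurIPS* (2021).

[22] N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* 6 (2012).

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press (2018).
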